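# Stabilization of Optimal Estimators for the Age of Incorrect Information in Pull-Based State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pull-based remote estimation of an ergodic finite-state Markov source under the age of incorrect information (AoII). Between updates, the maximum a posteriori (MAP) estimate stabilizes at the stationary mode when that mode is unique, so it fits in a finite table. We ask whether the same holds for the estimator that minimizes the discounted AoII. The pull policy is fixed and, in the absence of updates, eventually either persists or stops. For two-state sources with a unique mode, we find a closed-form threshold that separates stabilization from non-stabilization. Beyond it, every optimal estimator keeps guessing the less likely state in a balanced pattern whose frequency is an explicit devil's staircase. The pattern is eventually periodic for almost every source, but every period occurs, and for uncountably many sources no finite table is optimal. For general sources and effective discount factors close to one, we give a necessary condition and a sufficient condition for stabilization in terms of hitting times. They differ by a factor of two for reversible sources. Finally, for the long-run mean AoII without updates, we show that independent guessing from one fixed distribution is within a factor 2 of optimal for reversible sources. For all sources, it is within a factor $(e+1)/(e-1)$, plus $1/(e-1)$ slots. Both factors are sharp.

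## I. Introduction

A remote monitor must maintain an estimate of a source even when no update arrives. The age of incorrect information (AoII) [1] charges such a monitor for the duration of its errors. If $X_t$ is the source state and $\hat X_t$ is the estimate, the AoII is

$$\Delta_t=(\Delta_{t-1}+1)\,\mathbb 1\{X_t\ne\hat X_t\}.$$

A correct guess therefore has two effects: it avoids an error, and it erases the age accumulated so far. The maximum a posteriori (MAP) rule accounts only for the first. An unlikely state may be worth guessing if, whenever the source is there, the monitor has been wrong for a long time.

### A. Existing Estimators and Related Work

Cosandal, Ulukus, and Akar introduced MAP estimation into pull-based AoII minimization [2] and optimized the pull times for that estimator [3]. Zanni, Assaad, and Soleymani [4] treat unreliable links and propose a persistent pull policy. They also prove that the MAP estimate eventually equals the stationary mode, provided that the mode is unique [4, Lemma 1]. This justifies a finite estimator table and motivates their hybrid estimator, which switches to the mode early. For continuous-time sources and binary freshness, Liyanaarachchi, Ulukus, and Akar [5] prove the analogous stabilization and show that MAP can oscillate when the mode is tied.

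These works use MAP or an approximation of it. We ask whether an estimator that actually minimizes the AoII stabilizes, and what should replace the stationary mode if it does not. We have not found this question in the literature.

The problem resembles search for a moving target [6], [7], except that detections are unobserved and recur forever. Balanced words and devil's staircases are known from queueing [8], lattice models [9], and sensor scheduling for Kalman filters [10]. Our exchange argument is in the spirit of [11]. The series in our solution is of Hecke–Mahler type, like those that describe piecewise affine maps with a prescribed threshold [12]. The sufficient condition for stabilization uses the dissipativity method of turnpike theory [13]. The factor 2 for randomized square-root rules is classical in periodic scheduling [14] and in age-of-information scheduling [15], which correspond to a source that does not move. For moving sources we combine that idea with a quadratic identity and the Thomson principle [16].

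### B. Main Contributions and Organization

We consider pull policies that eventually persist or stop when no update arrives. Our contributions are the following.

- For two-state sources with a unique mode, we determine when optimal estimators stabilize, except on one boundary curve. They never do if the limiting AoII of MAP is at least one slot.
- We find the long-run frequency of the optimal guesses in closed form. It takes every value in $[0,1/2]$ as the two-state source varies, and irrational values rule out every finite table.
- For general sources and effective discount factors close to one, we give hitting-time conditions for stabilization. The limit need not be the mode.
- For the long-run mean AoII without updates, we determine the worst-case price of stabilizing in distribution. The sharp factor is 2 for reversible sources, where a convex quadratic program supplies the distribution. In general it is $(e+1)/(e-1)$, up to an additive constant.

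Sections II and III give the model and the design problem. Section IV treats two-state sources and Section V general sources. Section VI introduces the randomized switch. Section VII gives numerical values, and Section VIII concludes.

## II. Networked System Model

In this section, we recall the model of [4] and let the estimator be a design variable.

### A. Source and Channel Models

The source is an irreducible aperiodic Markov chain on a finite set $\mathcal X$, with transition matrix $P$ and stationary distribution $\omega$. A request costs $\lambda\ge0$ and succeeds independently with probability $s\in(0,1)$. A success reveals the current state and sets the AoII to zero. The objective is the expected sum of AoII and request costs, discounted by $\gamma\in(0,1)$.

Successes divide time into cycles. In a cycle that starts with the observation of state $i$, requests are sent at the elapsed times in a set $\mathcal P_i\subseteq\{1,2,\dots\}$. We assume that each $\mathcal P_i$ is cofinite or finite. The first case includes the persistent policy of [4].

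### B. Estimators and Age of Incorrect Information

Nothing is learned during a cycle. An estimator therefore consists, for each $i$, of a sequence $x=(x_1,x_2,\dots)$ in $\mathcal X$. If no success has occurred by slot $n$, the expected AoII is, as in [4],

$$g_i(n;x)=\sum_{k=1}^{n}\mathbb P_i\big(X_t\ne x_t\text{ for } n-k<t\le n\big).\tag{1}$$

Some power of $P$ is entrywise positive. Hence there are $K<\infty$ and $\rho\in(0,1)$ such that, for all initial laws and all estimates,

$$\mathbb P(\text{all estimates in a given window of $k$ slots are wrong})\le K\rho^k.\tag{2}$$

In particular, $g_i(n;x)$ is bounded by a constant $G$.

A sequence *stabilizes at $z$* if $x_n=z$ for all large $n$. It has a *finite table* if it is eventually periodic.

## III. Estimator Design Problem

In this section, we separate the design problem over cycles and identify the possible late behavior of its solutions.

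### A. Main Optimization Problem

The estimates affect neither the times nor the contents of the updates. The objective is thus a constant plus a nonnegative combination of the cycle costs

$$C_i(x)=\sum_{n\ge1}W_n\,g_i(n;x),\qquad W_n=\gamma^{n-1}(1-s)^{|\mathcal P_i\cap[1,n]|}.\tag{3}$$

We fix $i$ and call $x$ *optimal* if it minimizes $C_i$. Minimizers exist by compactness. For large $n$ we have $W_{n+1}=\beta W_n$, where the *effective discount factor* is

$$\beta=\gamma(1-s)\ \text{ if $\mathcal P_i$ is cofinite},\qquad \beta=\gamma\ \text{ if $\mathcal P_i$ is finite}.$$

If $\lambda>G/(1-\gamma)$, one request costs more than all future AoII. The jointly optimal pull policy then never requests, so our results also describe the jointly optimal solution in that range.

### B. Reduction to Stationary Regimes

For a two-sided sequence $x\in\mathcal X^{\mathbb Z}$ and the stationary source, let

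$$g_n(x)=\sum_{k\ge1}\mathbb P_\omega\big(X_t\ne x_t\text{ for }n-k<t\le n\big).$$

By (2), this is continuous in $x$. We call $x$ a *regime* if, for every $m$ and every $x'$ that agrees with $x$ before slot $m$,

$$\sum_{n\ge m}\beta^{n-m}\big(g_n(x')-g_n(x)\big)\ge0.\tag{4}$$

**Lemma 1.** *Every word that occurs infinitely often in an optimal sequence occurs in a regime. If an optimal sequence stabilizes at $z$, the constant sequence $z$ is a regime. If there are finitely many regimes, every optimal sequence is eventually periodic.*

*Proof:* See Appendix A.

Along a two-sided sequence, let $v_n(j)=1+\mathbb E[\Delta_{n-1}\mid X_n=j]$. For a fixed state $z$, let $T_z^+=\min\{t\ge1:X_t=z\}$ and $F(j)=\mathbb E_j\sum_{0\le t<T_z^+}\beta^t$.

**Lemma 2.** *Let $x'$ agree with $x$ before slot $m$ and equal $z$ from slot $m$ on. With $v_n$ computed along $x$,*

$$\sum_{n\ge m}\beta^{n-m}\big(g_n(x)-g_n(x')\big)=\sum_{n\ge m}\beta^{n-m}\big[\omega_zv_n(z)F(z)-\omega_{x_n}v_n(x_n)F(x_n)\big].$$

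*Proof:* See Appendix A.

## IV. Optimal Estimator for Two-State Sources

We now take $\mathcal X=\{0,1\}$, with $P_{01}=a$, $P_{10}=b$, and $0<a<b\le1$. The mode is $0$, and we call an estimate equal to $1$ a *probe*. Put

$$\mu=1-a-b,\qquad g^\circ=\frac{a}{b(a+b)},\qquad \sigma=g^\circ-1+\beta\mu.$$

The number $g^\circ$ is the limit of the expected AoII under MAP.

**Theorem 1.** *If $\sigma<0$, every optimal sequence stabilizes, and its limit is the mode when $\mu>0$. If $\sigma>0$, no optimal sequence stabilizes. The inequality $\sigma<0$ holds whenever $b\ge1/2$.*

*Proof:* See Appendix B.

Since $g^\circ\ge1$ forces $\mu>0$, it implies $\sigma>0$ for every $\beta$. To describe what replaces stabilization, assume $b<1/2$ and define

$$r=1-b,\qquad c=ab,\qquad \kappa_\beta=1-2b+\beta b\mu,\qquad \tau=\frac{\sigma}{g^\circ\kappa_1\kappa_\beta},$$

where $\kappa_1$ is $\kappa_\beta$ at $\beta=1$. Let

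$$\Theta(f)=b(1-\beta r)\sum_{\substack{m,n\ge1\\ n/(m+2n)<f}}\frac{1-\beta^{m+2n}}{1-\beta}\,r^{m-1}c^{\,n-1}.\tag{5}$$

This function is strictly increasing on $[0,1/2]$ and grows only by jumps, one at each rational number in $(0,1/2)$. Its inverse is the devil's staircase

$$\phi=\sup\{f\in[0,1/2]:\Theta(f)\le\tau\},\tag{6}$$

with $\phi=0$ for $\tau<0$. We write $\Theta(f+)$ for the right limit.

**Theorem 2.** *Let $0<a<b<1/2$, and let $x$ be any optimal sequence.*

1. *For each $\ell$, every sufficiently late window of $\ell$ slots contains between $\ell\phi-1$ and $\ell\phi+1$ probes. In particular, probes have frequency $\phi$.*
2. *If $\tau\notin\{\Theta(\phi),\Theta(\phi+)\}$, then $\phi$ is rational and $x$ is eventually periodic. Its least period is the reduced denominator of $\phi$.*
3. *If $\phi$ is irrational, $x$ has no finite table.*

*Proof:* See Appendix C.

Thus the late behavior depends on the channel and the pull policy only through $\beta$, and not on the last observation. All the possibilities in Theorem 2 occur.

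**Corollary 1.** *Fix $\beta\in(0,1)$. Every number in $[0,1/2]$ equals $\phi$ for some source. Every integer $l\ge2$ is the least eventual period of all optimal sequences on a nonempty open set of sources. For Lebesgue-almost every $(a,b)$, all optimal sequences are eventually periodic.*

*Proof:* See Appendix D.

## V. Stabilization for General Sources

We return to an arbitrary state space and fix a candidate limit $z$. Let $\eta_j$ be the mean time to reach $z$ from $j$, with $\eta_z=0$. Let $\hat\eta_j$ be the same quantity for the reversed chain $\hat P_{jk}=\omega_kP_{kj}/\omega_j$.

**Theorem 3.** *For each source there is $\beta_0<1$ such that the following hold for $\beta\in(\beta_0,1)$.*

1. *If $\omega_z\omega_j\eta_j\hat\eta_j>1$ for some $j\ne z$, no optimal sequence stabilizes at $z$.*
2. *If $\omega_z\omega_j(\eta_j+\hat\eta_j)^2<1$ for all $j\ne z$, every optimal sequence stabilizes at $z$.*

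*Proof:* See Appendix E.

For a reversible source, both conditions involve only

$$\chi(z)=\max_{j\ne z}\sqrt{\omega_z\omega_j}\,\eta_j.$$

Stabilization at $z$ occurs if $\chi(z)<1/2$ and fails if $\chi(z)>1$. For the mode of a two-state source, Theorem 1 places the threshold at $1$ as $\beta\to1$.

**Remark 1.** The limit need not be the mode. Let a hub $z$ move to a state $j$ with probability $1/2$ and to each of 75 leaves with probability $1/150$. State $j$ returns to the hub with probability $1/3$ and each leaf with probability $1/15$; otherwise they stay put. The chain is reversible, with $\omega_j=0.15$, $\omega_z=0.1$, and mass $0.01$ on each leaf. Here $\chi(z)=15\sqrt{0.001}<1/2$. For $\beta$ close to one, every optimal sequence stabilizes at $z$, with limiting AoII $11.7$. MAP stabilizes at $j$, with limiting AoII $25.7$.

## VI. Estimator with a Randomized Stationary Switch

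We now modify the hybrid estimator of [4]. After its switching time, the monitor draws its estimates independently from a fixed distribution $q$. Whatever the switching time, the expected AoII converges to

$$\bar g(q)=\sum_{k\ge1}\mathbb E_\omega\prod_{t=1}^k\big(1-q(X_t)\big).$$

The criterion in this section is the long-run mean along a cycle without updates, rather than (3). The benchmark is

$$\bar g^*=\inf_x\ \liminf_{T\to\infty}\frac1T\sum_{n=1}^Tg_i(n;x).$$

It does not depend on $i$, and $\bar g^*\le\bar g(q)$ by Fatou's lemma.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\omega)$, and put $Z(w)=\sum_j\sqrt{\omega_j}\,w(j)$. For a reversible source, consider the convex quadratic program

$$\Gamma=\min_{h\in\mathbb R^{\mathcal X}}\big\{Z(w)^2+\|h\|^2-\|Ph\|^2:\ w=1-(I-P)h\ge0\big\}.\tag{7}$$

The minimum is attained, because the objective is unchanged by adding constants to $h$ and the feasible set is compact modulo constants.

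**Theorem 4.**

1. *For a reversible source, take $w$ from a minimizer of (7) and set $q(j)=\sqrt{\omega_j}\,w(j)/Z(w)$. Then*
$$\frac{\Gamma-1}{2}\le\bar g^*\le\bar g(q)\le\Gamma-1.$$
*In particular, $\bar g(q)\le2\bar g^*$.*
2. *For every source,*
$$\min_q\bar g(q)\le\frac{e+1}{e-1}\,\bar g^*+\frac1{e-1}.$$
3. *The factor $2$ cannot be lowered, even for two states. The factor $(e+1)/(e-1)$ cannot be lowered, whatever additive constant is allowed.*

*Proof:* See Appendix F.

Randomization is essential. For a symmetric two-state source with flip probability $\varepsilon$, either constant estimate gives AoII $1/(2\varepsilon)$, while alternation gives $1/(2-2\varepsilon)$. By continuity, the loss from switching to the mode is also unbounded among sources with a unique mode.

## VII. Numerical Results

Table I evaluates Theorem 2 for $b=0.2$ and $\beta=0.9$. The last column is the average of $g_n$ over one period of the optimal pattern, obtained from recursion (8) below.

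**Table I.** Late behavior of MAP and of the optimal estimator.

| $a$ | $\tau$ | $\phi$ | Repeated pattern | MAP AoII | AoII of the pattern |
|---|---|---|---|---|---|
| 0.01 | −0.380 | 0 | 0 | 0.238 | 0.238 |
| 0.02 | 0.615 | 1/8 | 10000000 | 0.455 | 0.351 |
| 0.03 | 0.950 | 1/5 | 10000 | 0.652 | 0.420 |
| 0.04 | 1.120 | 1/4 | 1000 | 0.833 | 0.471 |
| 0.05 | 1.224 | 1/3 | 100 | 1.000 | 0.506 |
| 0.10 | 1.448 | 1/2 | 10 | 1.667 | 0.578 |

At $a=0.02$, the optimal estimator already probes a state of stationary probability $1/11$. Probing increases the error probability: at $a=0.05$ it rises from $0.2$ to $0.4$ while the AoII is roughly halved.

## VIII. Conclusions

Stabilization of MAP does not carry over to the estimator that minimizes the AoII. Two states already produce every period, as well as optimal sequences with no finite table. For the long-run mean AoII without updates, one fixed guessing distribution nevertheless suffices up to sharp constant factors.

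We have not decided stabilization at $\sigma=0$, periodicity at the endpoints of the rational plateaus, or the cases between the two conditions of Theorem 3. Pull policies that alternate forever between requesting and idling are outside our analysis.

## References

[1] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "The age of incorrect information: A new performance metric for status updates," *IEEE/ACM Trans. Netw.*, vol. 28, 2020.

[2] I. Cosandal, S. Ulukus, and N. Akar, "Joint age-state belief is all you need: Minimizing AoII via pull-based remote estimation," arXiv:2411.07179.

[3] I. Cosandal, S. Ulukus, and N. Akar, "Minimizing age of incorrect information in pull-based remote estimation of a Markov source," arXiv:2610.22265.

[4] M. Zanni, M. Assaad, and T. Soleymani, "Age of incorrect information for pull-based state estimation of general Markov sources," arXiv:2608.13248.

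[5] S. Liyanaarachchi, S. Ulukus, and N. Akar, "Beyond martingale estimators: Structured estimators for maximizing information freshness in query-based update systems," arXiv:2601.22098.

[6] S. M. Pollock, "A simple model of search for a moving target," *Oper. Res.*, vol. 18, 1970.

[7] S. S. Brown, "Optimal search for a moving target in discrete time and space," *Oper. Res.*, vol. 28, 1980.

[8] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, 1985.

[9] P. Bak and R. Bruinsma, "One-dimensional Ising model and the complete devil's staircase," *Phys. Rev. Lett.*, vol. 49, 1982.

[10] C. R. Dance and T. Silander, "Optimal policies for observing time series and related restless bandit problems," arXiv:1703.10010.

[11] S. Aubry and P. Y. Le Daeron, "The discrete Frenkel–Kontorova model and its extensions I," *Physica D*, vol. 8, 1983.

[12] M. Laurent and A. Nogueira, "Dynamics of 2-interval piecewise affine maps and Hecke–Mahler series," arXiv:1907.08655.

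[13] T. Damm, L. Grüne, M. Stieler, and K. Worthmann, "An exponential turnpike theorem for dissipative discrete time optimal control problems," *SIAM J. Control Optim.*, vol. 52, 2014.

[14] A. Bar-Noy, R. Bhatia, J. Naor, and B. Schieber, "Minimizing service and operation costs of periodic scheduling," *Math. Oper. Res.*, vol. 27, 2002.

[15] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, 2018.

[16] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

[17] M. Lothaire, *Algebraic Combinatorics on Words*. Cambridge University Press, 2002.

## Appendix A: Proof of Lemmas 1 and 2

Let $x$ be optimal, and suppose that its shifts by $n_k\to\infty$ converge to $x^\infty$. The law of $X_n$ tends to $\omega$, so (2) and dominated convergence give $g_i(n_k+n;x)\to g_n(x^\infty)$.

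Take $m$ and a sequence $x'$ that agrees with $x^\infty$ before slot $m$. Compare $x$ with the sequence that equals $x$ before slot $n_k+m$ and takes the value $x'_t$ in slot $n_k+t$ for $t\ge m$. Divide the cost difference by $W_{n_k+m}$ and let $k\to\infty$. This gives (4), so $x^\infty$ is a regime. The first two claims of Lemma 1 follow by compactness.

The set of regimes is shift invariant. If it is finite, its elements have a common period $p$. The first claim, applied to words of length $p+1$, gives $x_{n+p}=x_n$ for all large $n$.

For Lemma 2, let $x^{(n)}$ follow $x$ before slot $n$ and equal $z$ from slot $n$ on. Suppose $x_n\neq z$. Passing from $x^{(n)}$ to $x^{(n+1)}$ removes a reset on $\{X_n=z\}$ and adds one on $\{X_n=x_n\}$. In either event the AoII changes by $\Delta_{n-1}+1$ in every slot from $n$ until just before the next visit to $z$. By the Markov property, the cost changes by the $n$th term on the right side of the lemma. Summing over $n\ge m$ proves the identity. ∎

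## Appendix B: Proof of Theorem 1

Here $\omega_0=b/(a+b)$, $\omega_1=a/(a+b)=bg^\circ$, and $r=1-b$. With $g=g_{n-1}$,

$$\big(\omega_0v_n(0),\,\omega_1v_n(1)\big)=\begin{cases}(\omega_0+bg,\ \omega_1+rg),&x_{n-1}=0,\\(\omega_0+(1-a)g,\ \omega_1+ag),&x_{n-1}=1.\end{cases}\tag{8}$$

The value $g_n$ is the second entry if $x_n=0$ and the first if $x_n=1$. For $b<1$ these four maps are contractions. Hence $g_n\in I_{x_n}$ for every pair of closed intervals $(I_0,I_1)$ that the maps respect.

For $z=0$ we have $F(1)=1/(1-\beta r)$ and $F(0)=(1-\beta\mu)F(1)$. By Lemma 2, the excess cost of $x$ over switching to $0$ at slot $m$ is

$$F(1)\sum_{n\ge m:\ x_n=1}\beta^{n-m}e_n,\qquad e_n=(1-\beta\mu)\,\omega_0v_n(0)-\omega_1v_n(1).\tag{9}$$

*1) The case $\mu\le0$.* Here $g^\circ<1/(a+b)\le1$, so $\sigma<0$. The probability that a window is entirely wrong is a stationary mass times a product of entries of $P$. The smallest entry is $P_{11}=r$, and $\omega_1<\omega_0$. After an estimate $0$, continuing with $0$ therefore minimizes every such probability, and does so strictly for the one-slot window of any probe. No regime contains $01$, so every optimal sequence stabilizes by Lemma 1.

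*2) The case $\mu>0$ and $b\ge1/2$.* We have $1-\beta\mu>a+b$ and $b(a+b)^2\ge4ab^2\ge a$, so $\sigma<0$. Since $a<1/2$, the maps respect $I_0=[0,1]$ and $I_1=[0,\omega_0/a]$.

If $x_{n-1}=1$, then

$$e_n>(b-\omega_1)+g\,\big(b-a(a+b)\big)>0.$$

If $x_{n-1}=0$, then $e_n>(a+b)(\omega_0+bg)-\omega_1-rg$. This bound is affine in $g\in[0,1]$. Its endpoint values are $b-\omega_1$ and $2b-1+b(a+b)-\omega_1$, both nonnegative. Thus $e_n>0$ always, and by (9) the only regime is the constant $0$.

*3) The case $b<1/2$.* We first show that no regime contains $11$. Let $\underline g=\omega_0(1+a)/(1-ab)$, the fixed point of $g\mapsto\omega_0+b(\omega_1+ag)$. The maps respect

$$I_1=[\underline g,\ \omega_0/a],\qquad I_0=[\omega_1+a\underline g,\ \max\{1,g^\circ\}].$$

Indeed, repeating an estimate moves $g$ toward $\omega_0/a\in I_1$ or toward $g^\circ\in I_0$. These memberships follow from $a(1+a+b)<1$ and $b(1+a+b)<1$. Changing the estimate maps lower endpoints to lower endpoints. It maps upper endpoints to $1$ or $\omega_0+b$, both at most $\omega_0/a$, with the value $1$ arising for a change to $0$.

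Suppose that a regime has $x_0=x_1=1$. Then $g_1\ge g_0\ge\underline g$. Let $V(g)$ be the minimum of $\sum_{n\ge1}\beta^{n-1}g_n$ given $(x_0,g_0)=(1,g)$. It is nondecreasing, so

$$V(g_0)=g_1+\beta V(g_1)\ge g_1+\beta V(g_0).$$

Thus $V(g_0)\ge g_1/(1-\beta)$. However, the continuation $0101\cdots$ has even-indexed values at most $g_0\le g_1$ and odd-indexed values at most $\omega_1+ag_0<g_1$. This is a contradiction.

Every regime is therefore a concatenation of the blocks $\mathsf A=0$ and $\mathsf B=10$. Let $d=g^\circ-g$ at the end of a block. By (8),

$$\mathsf A:\ d\mapsto rd,\qquad \mathsf B:\ d\mapsto g^\circ\kappa_1+cd,\qquad e_n=\kappa_\beta d-\sigma,\tag{10}$$

where in the last formula $d$ is the value just before the probe. Since $\kappa_1,\kappa_\beta>0$, we have $d\ge0$.

If $\sigma<0$, every probe has $e_n>0$, so the only regime is the constant $0$. If $\sigma>0$, inserting a single probe into the constant $0$ lowers the cost, because $d=0$ there. Neither constant sequence is then a regime. Lemma 1 completes the proof. ∎

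## Appendix C: Proof of Theorem 2

A set of binary words closed under taking factors is *balanced* if, for words of equal length in the set, the counts of a given letter differ by at most one. We use two facts [17, Propositions 2.1.2 and 2.1.3]. A balanced set has at most $\ell+1$ words of length $\ell$. An unbalanced set contains both $0w0$ and $1w1$ for some word $w$.

*1) The block problem.* Put $\xi=d/(g^\circ\kappa_1)$. By (9) and (10), at each block boundary the future $y$ of a regime maximizes the reward defined by

$$R(\xi,\mathsf Ay)=\beta R(r\xi,y),\qquad R(\xi,\mathsf By)=\tau-\xi+\beta^2R(1+c\xi,y).$$

Let $S$ be the bounded function on one-sided words with $S(\mathsf Ay)=rS(y)$ and $S(\mathsf By)=1+cS(y)$. Define $S_\beta$ in the same way, with $(r,c)$ replaced by $(\beta r,\beta^2c)$. Then $\xi=S(u)$, where $u$ is the past read backward, and

$$R(\xi,y)=R(0,y)-\xi S_\beta(y).\tag{11}$$

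Since $r+c<1$, we have $S(\mathsf Ay)\le r/(1-c)<1\le S(\mathsf By')$. Hence $S$, and likewise $S_\beta$, is strictly increasing in the lexicographic order with $\mathsf A<\mathsf B$.

Treat $\tau$ as a free real parameter. Let $\mathcal G_\tau$ be the set of two-sided block words whose future maximizes the reward at every boundary. This set is closed and shift invariant. It is nonempty, since it contains the limits of shifts of any optimal one-sided word. If $\tau_k\to\tau$, limits of words in $\mathcal G_{\tau_k}$ lie in $\mathcal G_\tau$.

*2) Balance.* Take two boundaries in words of $\mathcal G_\tau$, with data $(\xi,y)$ and $(\xi',y')$. Exchanging the futures cannot increase either reward. By (11),

$$(\xi-\xi')\big(S_\beta(y)-S_\beta(y')\big)\le0.$$

If both $\mathsf Aw\mathsf A$ and $\mathsf Bw\mathsf B$ occurred, cutting before their last letters would make both factors negative. The factors of $\mathcal G_\tau$ therefore form a balanced set.

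Let $\nu_\ell$ be the least number of $\mathsf B$'s in a factor of length $\ell$. The least count is superadditive and the greatest is subadditive. Hence all words of $\mathcal G_\tau$ have the same density $\alpha(\tau)$ of $\mathsf B$'s, with $\nu_\ell\le\alpha\ell\le\nu_\ell+1$.

This uniform bound and the closure property in step 1 make $\alpha$ continuous. It is $0$ for $\tau<0$. It is $1$ for large $\tau$: the all-$\mathsf B$ future earns $\tau/(1-\beta^2)-O(1)$, while a future starting with $\mathsf A$ earns at most $\beta\tau/(1-\beta^2)$. The number of probes per slot is $f(\tau)=\alpha/(1+\alpha)$.

*3) Infinite sets force a tie.* We claim that

$$\mathcal G_\tau\text{ infinite}\quad\Longrightarrow\quad\tau\in\{\Theta(f),\Theta(f+)\},\qquad f=f(\tau).\tag{12}$$

If $\mathcal G_\tau$ is infinite, then for each length some factor has two right extensions. Otherwise every word would be periodic with bounded period. So there are at least $\ell+1$ factors of length $\ell$. By compactness, there is also a past $u=u_1u_2\cdots$ such that both $u_{\ell-1}\cdots u_1\mathsf A$ and $u_{\ell-1}\cdots u_1\mathsf B$ are factors for every $\ell$. Thus $u_1\cdots u_{\ell-1}$ contains exactly $\nu_\ell$ letters $\mathsf B$, and the greatest count is $\nu_\ell+1$.

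Consider all finite words in which every factor, of any length $\ell$, has count $\nu_\ell$ or $\nu_\ell+1$. They form a balanced set that contains the factors of $\mathcal G_\tau$. By the bound $\ell+1$, the two sets coincide. Superadditivity and subadditivity also give

$$\nu_i+\nu_j+1\in\{\nu_{i+j},\ \nu_{i+j}+1\}.$$

Let $\tilde u$ be the reversal of $u$, and consider $\tilde u\mathsf{AB}u$ and $\tilde u\mathsf{BA}u$. A window containing both middle letters has length $i+j$ and count $\nu_i+\nu_j+1$ for some $i,j\ge1$. Every other window is a factor of $\tilde u\mathsf A$, of $\tilde u\mathsf B$, or of their reversals. Both words therefore lie in $\mathcal G_\tau$, and their futures earn equal rewards from $\xi=S(u)$. By (11), this equality reads

$$(1-\beta)\tau=(1-\beta r)S(u)-\beta^3(1-r)S_\beta(u).\tag{13}$$

The $n$th $\mathsf B$ of $u$ is preceded by fewer than $m$ letters $\mathsf A$ exactly when $\nu_{m+n}\ge n$. Let $E$ be the set of such pairs $(m,n)$ with $m,n\ge1$. Summing geometric series gives

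$$S(u)=(1-r)\sum_Er^{m-1}c^{n-1},\qquad S_\beta(u)=(1-\beta r)\sum_E\beta^{m+2n-3}r^{m-1}c^{n-1}.$$

So (13) says that $\tau$ equals the series (5), summed over $E$.

The set $E$ contains all pairs with $n<\alpha(m+n)$ and none with $n>\alpha(m+n)$. If $\alpha=n_0/\ell_0\in(0,1)$ in lowest terms, it contains all the pairs with equality or none of them. Indeed, $\nu_{\ell_0}=n_0$ implies $\nu_{k\ell_0}\ge kn_0$, whereas $\nu_{\ell_0}=n_0-1$ implies $\nu_{k\ell_0}+1\le kn_0$. Finally, $n<\alpha(m+n)$ is equivalent to $n/(m+2n)<f$. This proves (12).

*4) Frequency and period.* Let $f_0\in(0,1/2)$ be irrational. If $f(\tau)=f_0$, then $\mathcal G_\tau$ is infinite, so $\tau=\Theta(f_0)$ by (12). The intermediate value theorem gives $f(\tau)<f_0$ for $\tau<\Theta(f_0)$ and $f(\tau)>f_0$ for $\tau>\Theta(f_0)$. Since irrationals are dense, $f(\tau)$ is the number $\phi$ in (6).

Regimes are also balanced when read slot by slot. Suppose that $1w1$ and $0w0$ both occur. Since $11$ is excluded, $w=0w'$, where $w'$ is a possibly empty concatenation of blocks. Then $\mathsf Bw'\mathsf B$ and $\mathsf Aw'\mathsf A$ both occur, contrary to step 2. Each window of $\ell$ slots in a regime thus has a probe count within one of $\ell\phi$. Lemma 1 gives claim 1, and claim 3 follows.

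Under the hypothesis of claim 2, the set $\mathcal G_\tau$ is finite by (12). Every regime is then periodic, and $\phi=k/l$ in lowest terms. In a regime, the counts in windows of $l$ slots take at most two consecutive values and average to $k$ over a period. They all equal $k$, so the regime has period $l$. Lemma 1 transfers this period to the tail of $x$. No shorter period is compatible with frequency $k/l$. ∎

## Appendix D: Proof of Corollary 1

For each $f$, the value $\Theta(f)$ is continuous in $(a,b)$. Since $\Theta$ is strictly increasing in $f$, the frequency $\phi$ is continuous in $(a,b)$ as well. As $a\to0$ we have $\tau\to-\infty$. As $a\to b$,

$$\tau\to\frac{1+2\beta b}{(1-2b)(1+b)(1+\beta b)}.$$

This limit exceeds $\Theta(1/2)$ when $b$ is close to $1/2$, because $\Theta(1/2)$ stays bounded. Fix such a $b$ and vary $a$. Then $\phi$ takes every value in $[0,1/2]$. For $l\ge3$, the number $\tau$ passes through the midpoint of $(\Theta(1/l),\Theta(1/l+))$, and lying in this interval is an open condition. For $l=2$, use the open condition $\tau>\Theta(1/2)$.

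For the last claim, Theorem 1 covers $b\ge1/2$. Fix $b<1/2$ and a compact interval $J\subset(0,b)$. For $E\subseteq\mathbb N^2$, let $\psi_E(a)$ be $\tau$ minus the series (5) summed over $E$. These functions are analytic and form a compact family on a complex neighborhood of $J$. None vanishes identically, since each tends to $-\infty$ as $a\to0$.

By compactness, there are $k\ge1$ and $\delta>0$ such that, at every point of $J$, each $\psi_E$ has a derivative of some order between $0$ and $k$ with modulus at least $\delta$. The standard sublevel estimate then gives

$$\big|\{a\in J:|\psi_E(a)|\le\varepsilon\}\big|=O(\varepsilon^{1/k}),$$

uniformly in $E$.

The index sets defining $\Theta(f)$ and $\Theta(f+)$ have $O(L^2)$ distinct intersections with $\{m+2n\le L\}$. The omitted terms sum to $O(\rho_1^L)$ for some $\rho_1<1$. The set of $a\in J$ excluded from Theorem 2(2) therefore has measure $O(L^2\rho_1^{L/k})$ for every $L$, and is null. Fubini's theorem finishes the proof. ∎

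## Appendix E: Proof of Theorem 3

Along the constant sequence $z$, the function $v_n$ equals $v^z=\hat\eta+\mathbb 1_z/\omega_z$, by the formula for mean return times. The AoII is $g^z=\langle1,\hat\eta\rangle$.

*1) Necessary condition.* By Lemma 2, replacing one estimate $z$ by $j$ changes the cost by $F(z)-\omega_j\hat\eta_jF(j)$. As $\beta\to1$, this tends to $1/\omega_z-\omega_j\hat\eta_j\eta_j<0$. The constant sequence is then not a regime, and Lemma 1 applies.

*2) A dissipation inequality.* For any two-sided sequence, put $h_n(j)=v_n(j)\mathbb 1\{j\ne x_n\}$. Then

$$g_n=\langle1,h_n\rangle,\qquad v_{n+1}=1+\hat Ph_n.\tag{14}$$

Define $y_n=v_n-v^z$, $\delta_n=h_n-\hat\eta$, and $\Lambda_n=\frac12\|y_n\|^2-\langle\eta,y_n\rangle$. We have $y_{n+1}=\hat P\delta_n$, so $\|y_{n+1}\|\le\|\delta_n\|$. Also $P\eta=\eta-1+\mathbb 1_z/\omega_z$, and $\hat P$ is the adjoint of $P$. It follows that

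$$g_n-g^z-\Lambda_{n+1}+\Lambda_n\ \ge\ \delta_n(z)+\langle\eta,\delta_n-y_n\rangle+\tfrac12\big(\|y_n\|^2-\|\delta_n\|^2\big).$$

If $x_n=z$, then $\delta_n=y_n$ except that $\delta_n(z)=0$, and the right side is nonnegative. If $x_n=j\ne z$, the exceptions are $\delta_n(z)=y_n(z)+1/\omega_z$ and $\delta_n(j)=-\hat\eta_j$. The right side then equals

$$\frac1{2\omega_z}-\frac{\omega_j}2(\eta_j+\hat\eta_j)^2+\frac{\omega_j}2\big(y_n(j)-\eta_j\big)^2.$$

Under the hypothesis of claim 2, there is therefore an $\varepsilon>0$ such that

$$g_n-g^z\ge\Lambda_{n+1}-\Lambda_n+\varepsilon\,\mathbb 1\{x_n\ne z\}.\tag{15}$$

*3) Exclusion of other regimes.* Below, the constants $K_1,K_2,\dots$ depend only on the source. Let $\ell_n\in\{0,1,\dots,\infty\}$ be the number of consecutive estimates equal to $z$ immediately before slot $n$. Let $D_m=\sum_{n\ge m}\beta^{n-m}\mathbb 1\{x_n\ne z\}$.

By (2), $|\Lambda_n|\le K_1\rho^{\ell_n}$. Grouping slots by the last preceding deviation from $z$ gives

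$$\sum_{n>m}\beta^{n-m-1}\rho^{\ell_n}\le\frac{\rho^{\ell_m}+D_m}{1-\rho}.$$

Multiply (15) by $\beta^{n-m}$ and sum by parts. This yields

$$\sum_{n\ge m}\beta^{n-m}(g_n-g^z)\ge\big(\varepsilon-K_2(1-\beta)\big)D_m-K_3\rho^{\ell_m}.$$

For a regime, comparison with switching to $z$ at slot $m$ bounds the left side by $K_4\rho^{\ell_m}$. For $\beta$ close to one, we conclude that $D_m\le K_5\rho^{\ell_m}$ for every $m$.

If $x_m\ne z$, then $D_m\ge1$, so $\ell_m<L$ for some $L$ independent of $\beta$. One deviation therefore forces infinitely many earlier ones, at gaps of at most $L$. Hence $\sup_mD_m\ge1/(1-\beta^L)$, which exceeds $K_5$ when $\beta$ is close to one. The only regime is thus the constant $z$, and Lemma 1 applies. ∎

## Appendix F: Proof of Theorem 4

Fix a sequence $x$, and let $\bar g$ be the lower limit of its average AoII. Along a subsequence attaining this limit, the empirical laws of the shifts of $x$ have a weak limit point. This is the law of a stationary two-sided process $Y$ with $\mathbb E\,g_0(Y)=\bar g$. We take $Y$ independent of the stationary source.

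*1) Reversible sources.* Compute $v_n$ and $h_n$ along $Y$, and put $w_n=v_n-h_n\ge0$. The function $w_n$ is supported on one state, where $h_n$ vanishes. With (14) and $\hat P=P$, this gives

$$\|v_n\|^2=\|h_n\|^2+Z(w_n)^2,\qquad\|v_{n+1}\|^2=1+2g_n+\|Ph_n\|^2.$$

By stationarity,

$$1+2\bar g=\mathbb E\big[Z(w_0)^2+\|h_0\|^2-\|Ph_0\|^2\big].$$

The expression in brackets is convex, since $P$ is a contraction. Moreover, $\mathbb Ew_0=1-(I-P)\mathbb Eh_0\ge0$. Jensen's inequality gives $1+2\bar g\ge\Gamma$.

For the upper bound, let $(h,w)$ solve (7) and define $q$ as in the theorem. Under independent guessing, the stationary analogues of $v_n$ and $h_n$ satisfy

$$v'=1+Ph',\qquad h'=(1-q)v',\qquad\bar g(q)=\langle1,h'\rangle.$$

The form $\mathcal E(f,f')=\langle f,(I-P)f'\rangle$ is symmetric and positive semidefinite. Pair $h'$ with the two identities $1=w+(I-P)h$ and $1=qv'+(I-P)h'$, and subtract the second result from twice the first:

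$$\bar g(q)=\big\langle1-q,\ 2v'w-qv'^2\big\rangle+2\mathcal E(h',h)-\mathcal E(h',h').$$

Complete both squares, noting that $w$ vanishes wherever $q$ does. We obtain

$$\bar g(q)\le\sum_{j:\,q(j)>0}\omega_j\frac{1-q(j)}{q(j)}\,w(j)^2+\mathcal E(h,h)=Z(w)^2-\|w\|^2+\mathcal E(h,h).$$

Since $\langle1,w\rangle=1$, we have $\|w\|\ge1$ and

$$2\mathcal E(h,h)=\|h\|^2-\|Ph\|^2+\|w\|^2-1.$$

Therefore

$$\bar g(q)\le Z(w)^2+\tfrac12\big(\|h\|^2-\|Ph\|^2\big)-1\le\Gamma-1.$$

*2) General sources.* Let $q$ be the law of $Y_0$, and call $t$ a *hit* if $Y_t=X_t$. For any window of slots, Jensen's inequality gives

$$\prod_t\big(1-q(X_t)\big)\le e^{-\sum_tq(X_t)}\le\mathbb E\big[e^{-\#\text{hits}}\mid X\big].$$

Cut $\{0,\dots,T\}$ between $t-1$ and $t$ at every hit $t$, and let $G_1,G_2,\dots$ be the sizes of the pieces. The number of hit-free windows in $[1,T]$ is $H=\sum_k\binom{G_k}2$. The sum of $e^{-\#\text{hits}}$ over all windows is

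$$H+\sum_{k<l}e^{-(l-k)}G_kG_l\le H+\frac{\sum_kG_k^2}{e-1}=\frac{e+1}{e-1}H+\frac{T+1}{e-1}.$$

Take expectations, divide by $T$, and let $T\to\infty$. Since $\mathbb EH/T\to\bar g$, we get

$$\bar g(q)\le\frac{e+1}{e-1}\,\bar g+\frac1{e-1}.$$

Taking the infimum over $x$ proves claim 2. The minimum over $q$ exists because $\bar g(q)$ is continuous, by (2).

*3) Sharpness for reversible sources.* For the symmetric two-state source with flip probability $\varepsilon$, keep only the source paths that stay constant. For every $q$,

$$\bar g(q)\ge\sum_{k\ge1}(1-\varepsilon)^{k-1}\,\frac{q(0)^k+q(1)^k}2\ge\frac1{1+\varepsilon}.$$

Alternation gives $\bar g^*\le1/(2-2\varepsilon)$. The resulting lower bound on the ratio tends to $2$ as $\varepsilon\to0$.

*4) Sharpness for general sources.* Fix integers $m\ge2$ and $D\geq1$. The source moves in rounds, each made of a *gate* visit and a *corridor*. In the gate, it chooses a uniform track $j\in\{1,\dots,m\}$ and passes through the states $(j,1),\dots,(j,m)$, leaving each with probability $1/m$ per slot. The corridor has $D$ layers of $m$ states. The source spends one slot in each layer, at a uniformly chosen state. This chain is irreducible and aperiodic, and a round has mean length $m^2+D$.

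Under independent guessing, a corridor contains a hit with probability at most $1/m$. A gate visit is hit-free with probability

$$\frac1m\sum_j\prod_l\frac{1-q(j,l)}{1+(m-1)q(j,l)}.$$

Each factor is at least $\exp\!\big(-mq(j,l)/(1-q(j,l))\big)$. At most $\sqrt m$ tracks have total $q$-mass above $1/\sqrt m$. Discard them and apply Jensen's inequality to the rest. The displayed probability is then at least

$$(1-m^{-1/2})\exp\!\big(-(1-m^{-1/2})^{-2}\big).$$

So a corridor and the following gate visit are both hit-free with probability at least some $\theta_m$, independent of $q$ and $D$, with $\theta_m\to1/e$.

In the $k$th slot of a hit-free corridor, the AoII is at least $k$ plus $D$ times the number of consecutive such pairs just before it. These pairs are independent. The renewal-reward theorem gives

$$\min_q\bar g(q)\ge\Big(1-\frac1m\Big)\frac{D^2}{D+m^2}\Big(\frac12+\frac{\theta_m}{1-\theta_m}\Big).\tag{16}$$

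Now guess periodically $(1,1),\dots,(1,m),(2,1),\dots,(m,m)$. If the source stays on track $j$ throughout a sweep of that track, a hit occurs. Indeed, its position minus the guessed position starts nonnegative, ends nonpositive, and falls by at most one per slot.

A gate visit of length $L$ contains at least $L/m-2$ consecutive complete sweeps. Its track is independent of its timing and of the past, and $L/m^2\to1$ in probability as $m\to\infty$. Given the past, the visit is therefore hit-free with probability at most some $\varepsilon_m\to0$.

Let $B_n$ be the expected AoII at the end of the $n$th gate visit. Then $B_n\le m^2+\varepsilon_m(B_{n-1}+D)$, so

$$\limsup_nB_n\le\frac{m^2+\varepsilon_mD}{1-\varepsilon_m}.$$

The $n$th corridor contributes expected AoII at most $DB_n+D(D+1)/2$. A gate visit contributes $O_m(D)$, and each round lasts at least $D$ slots. Hence

$$\bar g^*\le D\Big(\frac12+\frac{\varepsilon_m}{1-\varepsilon_m}\Big)+O_m(1).\tag{17}$$

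Let $D\to\infty$ and then $m\to\infty$. Both (16) and (17) grow linearly in $D$, and their ratio tends to $(e+1)/(e-1)$. No smaller factor can therefore hold with any fixed additive constant. ∎
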